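# Green–Bessel SVGD without Metastability: Gap-Free Last-Iterate Bounds for Finitely Many Particles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove finite-particle convergence bounds for the Green–Bessel Stein interaction that do not involve the spectral gap of the target. The particles do not act on themselves, and they receive Langevin noise of arbitrarily small strength $\varepsilon$. For every smooth target $e^{-V}$ on a compact $d$-manifold, with $\beta=1+\|\nabla V\|_\infty$, the relative entropy of the entire $N$-particle law decays at rate $c\varepsilon/\beta$ to $O(\beta^{d+1}(\varepsilon^{-1}+\log N))$ and stays there. The gap itself may be exponentially small in $\beta$. For a mixture of $J$ Gaussians, at most $J-1$ eigenmodes give a bound independent of dimension and separation, even if every particle starts in one component. Small spectral errors do not change this bound. The term $\log N$ is sharp, and restoring the self-interaction makes the mixture bound false. Without noise, we prove a gap-free bound for time averages, and a last-iterate bound for the unmodified system with one retained mode.

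## 1. Introduction

Must a sampler built from the Green operator of its target still wait for rare barrier crossings? Teolis and de Hoop [13] introduced a version of Stein variational gradient descent (SVGD) [10] whose force comes from
$$\mathsf A^{-1}(\mathrm{Id}+\mathsf A)^{-r},$$
where $\mathsf A$ is the nonnegative Langevin generator of the target $\pi$. They proved uniform-in-time propagation of chaos and last-iterate consistency on compact manifolds.

Their argument compares particles and population up to a time $T$ of order $\log N$, and bounds the population error by $(\lambda_1T)^{-1/2}$. Here $\lambda_1$ is the spectral gap. The estimate is therefore informative only when $\log N\gg1/\lambda_1$. For a multiwell target at inverse temperature $\beta$, the gap is exponentially small, and this asks for doubly exponentially many particles. In [13, Section 9], the deterioration is related to slow relaxation between wells.

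We show that this cost is not intrinsic to the interaction. After two small changes to the particle system, polynomially many particles and polynomial time suffice for every landscape.

### 1.1. What the Green factor cancels

An eigenfunction $\varphi_n$ contributes the vector field $-\nabla\varphi_n/\lambda_n$ to the force. Its $L^2(\pi)$ norm is $\lambda_n^{-1/2}$, so estimates based on the size of the force see the gap. Its weighted divergence is simply $\varphi_n$, and entropy production depends only on the divergence.

For particles there is one exception. Differentiating the force of a particle on itself produces the term $|\nabla\varphi_n|^2/\lambda_n$, which is very large at a bottleneck. We therefore omit the self-interaction. The remaining entropy production is an off-diagonal sum containing no inverse eigenvalue. It can be negative, and it must be controlled without a useful bound on the diagonal of its kernel.

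### 1.2. Why a defective inequality is enough

The second change is Langevin noise. By itself, noise of strength $\varepsilon$ relaxes at rate $\varepsilon\lambda_1$. We use it only to equilibrate inside wells, through a *defective* logarithmic Sobolev inequality. Such an inequality is classically made tight with the spectral gap. We make it tight with the Stein dissipation instead. Conditioning and exchangeability then transfer the inequality to $N$ particles at a cost of order $\log N$.

### 1.3. Results and scope

Theorem 2.1 treats the full kernel and every smooth target on a compact manifold. Theorem 2.2 treats finitely many modes, also on $\mathbb R^d$, and Corollary 2.3 applies it to Gaussian mixtures. One may take $\varepsilon=N^{-1/2}$, so that both changes to the dynamics vanish as $N\to\infty$. Proposition 2.5 shows that $\log N$ cannot be removed and that the self-interaction cannot be kept.

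Our deterministic results, in Theorem 2.4, are weaker. We do not prove a gap-free last-iterate bound for the unmodified system with more than one mode.

### 1.4. Relation to existing work

The idea that an inverse generator removes the gap is due to Chewi et al. [6]. Their theorem concerns the population equation with the unsmoothed Green kernel. Birth–death dynamics also has barrier-independent population rates [11], and slow eigenfunctions have been used for feedback control of the Fokker–Planck equation [4].

Differentiating the entropy of the joint SVGD law is the method of Banerjee, Balasubramanian and Ghosal [2]. Self-interaction is omitted for singular Stein kernels in [14]. Noisy SVGD is studied in [12]. The closest particle result is that of Banerjee and Kim [3], whose last-iterate decay rate is $\varepsilon$ times the tight log-Sobolev constant of the target, and hence is $O(\varepsilon\lambda_1)$.

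Koehler, Lee and Vuong [8] observed that a mixture of $J$ well-mixing components has at most $J-1$ small nonzero eigenvalues. They deduce fast Langevin mixing from an initial law already balanced in these modes, such as one built from target samples. Here the interaction creates the balance. Simulated tempering [7] handles common-covariance mixtures at a cost polynomial in the separation. It needs no spectral information, so its cost is not comparable with ours. Applying one-particle inequalities to conditional laws is a technique from mean-field Langevin dynamics [5, 15].

| Work | Object | Role of the gap |
|---|---|---|
| [6] | Population, Green kernel | Absent from the rate |
| [13] | Deterministic particles, last iterate | Bound requires $\log N\gg1/\lambda_1$ |
| [3] | Noisy particles, last iterate | Rate $O(\varepsilon\lambda_1)$ |
| [8] | Langevin diffusion | Avoided by a balanced start |
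| This paper | Noisy off-diagonal particles, last iterate | Absent from rate and particle number |

### 1.5. Organization of the proof

Section 2 states the results and reduces the two main theorems to a static inequality. Section 3 passes from the joint law to single particles. Sections 4 and 5 prove the static inequality for the full and truncated kernels. Section 6 treats mixtures and the lower bounds. The appendix justifies the entropy identity.

## 2. Framework and main results

### 2.1. Target, kernels, and particles

Let $\mathsf X$ be a compact connected smooth Riemannian $d$-manifold without boundary, or $\mathbb R^d$. Let $\pi\propto e^{-V}dx$ be a probability measure with $V$ smooth. Put
$$\operatorname{div}_\pi Z=\nabla\cdot Z-\nabla V\cdot Z,\qquad \mathsf A=-\operatorname{div}_\pi\nabla,\qquad \mathsf T_s=e^{-s\mathsf A},\qquad \mathcal E(g)=\int|\nabla g|^2d\pi .$$
On $\mathbb R^d$ we assume that $\nabla V\in L^2(\pi)$ and that $\mathsf A$ has discrete spectrum. Its eigenvalues are $0=\lambda_0<\lambda_1\le\cdots$, with orthonormal eigenfunctions $\varphi_n$. Norms $\|\cdot\|_p$ refer to $\pi$.

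Given weights $b_n$, define
$$\mathsf G(x,y)=\sum_{n\ge1}\frac{b_n}{\lambda_n}\varphi_n(x)\varphi_n(y),\qquad k(x,y)=\sum_{n\ge1}b_n\varphi_n(x)\varphi_n(y).$$
We use the two choices of [13].

- The *full kernel* has $b_n=(1+\lambda_n)^{-r}$. Here $\mathsf X$ is compact and $r>d$ is an integer, so $\mathsf G\in C^4$ by elliptic regularity.
- The *truncated kernel* has $b_n=(1+\lambda_n)^{-r}\chi(\lambda_n/\Lambda)$ with $r\ge0$. The cutoff satisfies $0\le\chi\le1$, equals one on $[0,1]$, and vanishes on $[2,\infty)$. We write $L=\#\{n\ge1:\lambda_n<2\Lambda\}$.

For $N\ge2$ and independent Brownian motions $W_i$ on $\mathsf X$, the particles solve
$$dX_i=-\frac1{N-1}\sum_{j\ne i}\nabla_x\mathsf G(X_i,X_j)\,dt-\varepsilon\nabla V(X_i)\,dt+\sqrt{2\varepsilon}\,dW_i. \tag{2.1}$$
The system of [13] has $\varepsilon=0$ and the average $N^{-1}\sum_{j=1}^N$.

Let $P_t$ be the joint law, $\mu_t^N$ the empirical measure, and $\Pi=\pi^{\otimes N}$. Throughout, $P_0$ is exchangeable and has bounded density relative to $\Pi$. For $P=F\Pi$, set
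$$H(P)=\int F\log F\,d\Pi,\qquad I(P)=\int\frac{|\nabla F|^2}{F}\,d\Pi,$$
and use the same notation for any number of particles. For a probability density $f$ relative to $\pi$, let $\mathsf h(f)=\|\sqrt f-1\|_2$ be its Hellinger distance from the target.

### 2.2. Arbitrary landscapes on compact manifolds

**Theorem 2.1 (Full kernel).** *Let $\mathsf X$ be compact, $\beta=1+\|\nabla V\|_\infty$, and $0<\varepsilon\le1$. There is $C$, depending only on $\mathsf X$ and $r$, such that for all $N\ge2$ and $t\ge0$,*
$$H(P_t)\le e^{-\varepsilon t/(C\beta)}H(P_0)+C\beta^{d+1}\bigl(\varepsilon^{-1}+\log N\bigr).$$

For independent uniform initial positions, $H(P_0)\le C\beta N$. By superadditivity of entropy,
$$H\bigl(\operatorname{Law}(X_1(t),\dots,X_\ell(t))\bigr)\le H(P_t)/\lfloor N/\ell\rfloor . \tag{2.2}$$
Thus, for $\varepsilon=1$ and all $t\ge C\beta\log N$, any $\ell$ particles are within relative entropy $C\ell\beta^{d+1}(\log N)/N$ of independent target samples.

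### 2.3. Finitely many modes

Write $\operatorname{Ent}(g^2)=\int g^2\log(g^2/\|g\|_2^2)\,d\pi$. The defective log-Sobolev inequality with constants $\alpha>0$ and $\delta\ge0$ is
$$\operatorname{Ent}(g^2)\le\frac2\alpha\mathcal E(g)+\delta\|g\|_2^2. \tag{2.3}$$
These constants give no lower bound on $\lambda_1$, as the mixtures below show.

**Theorem 2.2 (Truncated kernel).** *Assume (2.3), and let $0<\Lambda\le\alpha/4$ and $\varepsilon>0$. Put*
$$a=(1+\delta)(1+\Lambda)^r,\qquad \tau=a+\frac{(1+\delta)^2}{\varepsilon\Lambda},\qquad M=L(\tau+a\log N).$$
*There is an absolute constant $C$ such that, if $N\ge Ce^\delta M$, then*
$$H(P_t)\le e^{-t/(C\tau)}H(P_0)+CM,\qquad t\ge0.$$
*The same conclusion holds if $\nabla_x\mathsf G(x,y)$ is replaced by $\sum_{n=1}^Lb_nZ_n(x)\psi_n(y)$, where the $Z_n\in L^2(\pi)$ are smooth vector fields, $\psi_n=-\operatorname{div}_\pi Z_n$, and*
$$\eta^2:=\sup_x\sum_{n=1}^L|\psi_n(x)-\varphi_n(x)|^2\le\frac1{C(1+\delta)}. \tag{2.4}$$

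Exact modes correspond to $Z_n=\nabla\varphi_n/\lambda_n$. The general force is the Stein velocity of the matrix kernel $\sum b_nZ_n(x)\otimes Z_n(y)$. A fixed error in the divergences therefore causes no bias as $N,t\to\infty$.

**Corollary 2.3 (Gaussian mixtures).** *Let $\pi=\sum_{j=1}^Jw_j\gamma_j$ on $\mathbb R^d$, where the $\gamma_j$ are nondegenerate Gaussians with arbitrary means and covariances at most $\mathrm{Id}$. Take $\Lambda=1/4$ and $0<\varepsilon\le1$, and put*
$$w_*=\min_jw_j,\qquad \delta_*=1+\log(1/w_*),\qquad M_*=J\delta_*(\delta_*/\varepsilon+\log N).$$
*Then $L\le J-1$. There is $C$, depending only on $r$, such that if $N\ge CM_*/w_*$ and the particles start independently from $\gamma_1$, then*
$$H(\operatorname{Law}X_1(t))\le\delta_*e^{-\varepsilon t/(C\delta_*^2)}+CM_*/N,\qquad t\ge0.$$

### 2.4. Deterministic dynamics

Let $\mathsf R=(\mathrm{Id}+\mathsf A)^{-r/2}$. For a probability measure $\mu$, let $\mathsf R\mu$ be the density, relative to $\pi$, obtained by running the Langevin diffusion from $\mu$ for an independent Gamma time with shape $r/2$ and rate one. This time is of order one, however high the barriers are.

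**Theorem 2.4 (No noise).** *Let $\mathsf X$ be compact, $\varepsilon=0$, $P_0=\rho_0^{\otimes N}$, and $K=H(\rho_0)$.*

*(i) For (2.1) with the full kernel, there is $C=C(\mathsf X,r)$ such that, for every $T>0$,*
$$\frac1T\int_0^T\mathbb E\,\mathsf h(\mathsf R\mu_t^N)^2dt\le\frac{2K}T+\frac{C\beta^d}N.$$

*(ii) Assume (2.3), $\lambda_1\le\Lambda\le\alpha/4$, and $L=1$. The unmodified truncated system of [13] satisfies, with an absolute constant $C$,*
$$\mathbb E\sup_{s\ge t}|\mu_s^N(\varphi_1)|\le\sqrt{\frac{8(1+\Lambda)^rK}{t}}+C\sqrt{\frac{1+e^\delta K}N}.$$

### 2.5. Sharpness

**Proposition 2.5.** *Let $\pi=\frac12\mathcal N(-D,1)+\frac12\mathcal N(D,1)$ and $\Lambda=1/4$. Fix $N\ge2$ and $\varepsilon>0$.*

*(i) If $N$ is even, then $\liminf_{D\to\infty}\liminf_{t\to\infty}H(P_t)\ge\frac12\log N$.*

*(ii) If $N$ is odd and the average in (2.1) is replaced by $N^{-1}\sum_{j=1}^N$, then*
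$$\lim_{D\to\infty}\liminf_{t\to\infty}H(\operatorname{Law}X_1(t))=\infty.$$

In (i), the particles divide exactly evenly between the wells, whereas independent samples would fluctuate. In (ii), the self-interaction holds a particle in a region of vanishing target mass.

### 2.6. The entropy principle behind the theorems

For an exchangeable law $P$, define
$$u(P)=\mathbb E_P\,k(X_1,X_2),\qquad \mathcal D(P)=\varepsilon I(P)+Nu(P).$$
Under (2.4), $k(x,y)$ means $\sum b_n\psi_n(x)\psi_n(y)$.

**Proposition 2.6.** *In the settings of Theorems 2.1, 2.2 and 2.4(i), the particle system is global, $H(P_t)$ is locally absolutely continuous, and $\frac d{dt}H(P_t)=-\mathcal D(P_t)$ almost everywhere.*

The proof is in Appendix A. By Grönwall's inequality, a static bound
$$H(P)\le\tau_0\mathcal D(P)+M_0 \tag{2.5}$$
for exchangeable laws with $H(P)+I(P)<\infty$ implies $H(P_t)\le e^{-t/\tau_0}H(P_0)+M_0$. We prove (2.5) for each kernel.

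## 3. From the joint law to a single particle

We use three classical facts from [1, Sections 5.1–5.2]. The variational formula for entropy gives
$$\int g^2\phi\,d\pi\le\operatorname{Ent}(g^2)+\|g\|_2^2\log\pi(e^\phi). \tag{3.1}$$
Gross's theorem states that (2.3) implies
$$\|\mathsf T_s\|_{p\to q}\le e^{\delta(1/p-1/q)}\quad\text{when }1<p\le q<\infty\text{ and }e^{2\alpha s}=\frac{q-1}{p-1}. \tag{3.2}$$
Rothaus's lemma states that $\operatorname{Ent}(g^2)\le\operatorname{Ent}((g-\pi(g))^2)+2\operatorname{Var}_\pi(g)$. For $\nu=f\pi$ and $g=\sqrt f$, we have $I(\nu)=4\mathcal E(g)$ and $\operatorname{Var}_\pi(g)\le\mathsf h(f)^2$. Hence (2.3) gives
$$H(\nu)\le\frac{I(\nu)}{2\alpha}+(\delta+2)\,\mathsf h(f)^2. \tag{3.3}$$

We will apply (3.3) to successive conditional laws.

**Lemma 3.1.** *Let $P$ be exchangeable. Let $\nu_j$ be the conditional law of $X_j$ given $X_{<j}=(X_1,\dots,X_{j-1})$, and put $n=N-j+1$. Then*
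$$H(P)=\sum_j\mathbb EH(\nu_j),\qquad \sum_j\mathbb EI(\nu_j)\le I(P),\qquad \nu_j=\mathbb E\Bigl[\frac1n\sum_{i\ge j}\delta_{X_i}\Bigm|X_{<j}\Bigr].$$

*Proof.* The first identity is the entropy chain rule. If $F_j$ is the density of the first $j$ particles, Cauchy–Schwarz in the remaining variables gives
$$\mathbb EI(\nu_j)=\int\frac{|\nabla_jF_j|^2}{F_j}\,d\pi^{\otimes j}\le\int\frac{|\nabla_jF|^2}F\,d\Pi.$$
Sum over $j$. Finally, $X_j,\dots,X_N$ have the same conditional law given $X_{<j}$. ∎

## 4. Compact connected manifolds

The full kernel needs two inputs that are polynomial in $\beta$: a defective inequality, and a common upper bound for the densities $\mathsf R\delta_x$.

### 4.1. Estimates that do not see barriers

**Lemma 4.1.** *Inequality (2.3) holds with $\alpha=1$ and $\delta=C\beta$. Moreover, there is a function $\omega$ such that*
$$0\le\mathsf R\delta_x\le\omega\quad\text{for every }x,\qquad \Omega:=\int\omega\,d\pi\le C\beta^d.$$

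*Proof.* Normalize volume and $V$ so that $\operatorname{vol}(\mathsf X)=1$ and $\pi=e^{-V}\operatorname{vol}$. Then $V$ vanishes somewhere, so $|V|\le\beta\operatorname{diam}\mathsf X$. For $\|g\|_2=1$, put $h=ge^{-V/2}$. Jensen's inequality and a Sobolev embedding $H^1\subset L^p$ with $p>2$ give
$$\int h^2\log h^2\,d\mathrm{vol}\le C+C\log\Bigl(1+\int|\nabla h|^2d\mathrm{vol}\Bigr).$$
The last integral is at most $2\mathcal E(g)+\beta^2/2$. Therefore
$$\operatorname{Ent}(g^2)=\int h^2(\log h^2+V)\,d\mathrm{vol}\le2\mathcal E(g)+C\beta.$$

The transition density $p_s(x,\cdot)$ relative to volume has mass one and solves $\partial_sp=\Delta p+\nabla\cdot(p\nabla V)$. For $s\le c\beta^{-2}$, rescale a coordinate cylinder of radius $\sqrt s$ to unit size. The rescaled equation has coefficient and ellipticity bounds independent of $V$. The local $L^1$–$L^\infty$ estimate for divergence-form parabolic equations [9, Chapter VI] gives $p_s\le Cs^{-d/2}$. By the semigroup property, $\sup p_s$ is nonincreasing. Thus $p_s\le C(s^{-d/2}+\beta^d)$ for all $s>0$. Since $r>d$ and
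$$\mathsf R=\frac1{\Gamma(r/2)}\int_0^\infty s^{r/2-1}e^{-s}\,\mathsf T_s\,ds,$$
we may take $\omega=C\beta^de^V$. ∎

### 4.2. Coercivity without the diagonal

The function $\omega$ and the diagonal $k(x,x)$ can be exponentially large. The next estimate uses only the integral $\Omega$.

**Lemma 4.2.** *For $n\ge2$ and $x_1,\dots,x_n\in\mathsf X$, put*
$$\mu=\frac1n\sum_i\delta_{x_i},\qquad \bar k=\frac1{n(n-1)}\sum_{i\ne j}k(x_i,x_j).$$
*Then $\bar k\ge-2\Omega/n$ and $\mathsf h(\mathsf R\mu)^2\le2\bar k+6\Omega/n$.*

*Proof.* Write $\varrho_i=\mathsf R\delta_{x_i}$, $\varrho=\mathsf R\mu$, and $y=(\varrho-\omega/n)_+$. Pointwise,
$$\sum_{i\ne j}\varrho_i\varrho_j=n^2\varrho^2-\sum_i\varrho_i^2\ge n^2\varrho\,(\varrho-\omega/n).$$
The left side is also nonnegative, so it is at least $n^2y^2$. Spectral expansion gives $\int\varrho_i\varrho_j\,d\pi=1+k(x_i,x_j)$. Hence $\int y^2d\pi\le1+\bar k$. Since $\int y\,d\pi\ge1-\Omega/n$,
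$$0\le\|y-1\|_2^2\le\bar k+2\Omega/n.$$
This proves the first claim. For the second, use the triangle inequality together with $|\sqrt y-1|\le|y-1|$ and
$$\|\sqrt\varrho-\sqrt y\|_2^2\le\int(\varrho-y)\,d\pi\le\Omega/n. \qquad ∎$$

### 4.3. Proof of the compact results

*Proof of Theorem 2.1.* Let $\nu=f\pi$ and $g=\sqrt f$. Since $\mathsf R$ is Markov, $\sqrt{\mathsf Rf}\ge\mathsf Rg$. Using $(1+\lambda)^{-r/2}\ge1-r\lambda/2$, we obtain
$$\|g-\sqrt{\mathsf Rf}\|_2^2\le2-2\langle g,\mathsf Rg\rangle\le r\,\mathcal E(g).$$
With (3.3) and Lemma 4.1, this yields
$$H(\nu)\le A\,I(\nu)+2(\delta+2)\,\mathsf h(\mathsf R\nu)^2,\qquad A=\tfrac12+\tfrac r2(\delta+2). \tag{4.1}$$

The functional $\mathsf h^2$ is convex. Lemmas 3.1 and 4.2 therefore give, with $u=u(P)$ and $n=N-j+1$,
$$\mathbb E\,\mathsf h(\mathsf R\nu_j)^2\le2u+6\Omega/n.$$
This also holds for $n=1$, because $\mathsf h^2\le2$, $u\ge-1$, and $\Omega\ge1$. Summing (4.1) over the conditional laws gives
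$$H(P)\le A\,I(P)+4(\delta+2)Nu+12(\delta+2)\Omega(1+\log N).$$
Set $\tau_0=\max\{A/\varepsilon,4(\delta+2)\}\le C\beta/\varepsilon$. Lemma 4.2 gives $Nu+2\Omega\ge0$, so $4(\delta+2)Nu\le\tau_0(Nu+2\Omega)$. Thus (2.5) holds with
$$M_0=2\tau_0\Omega+12(\delta+2)\Omega(1+\log N)\le C\beta^{d+1}(\varepsilon^{-1}+\log N). \qquad ∎$$

*Proof of Theorem 2.4(i).* Proposition 2.6 and $H(P_T)\ge0$ give $\int_0^Tu(P_t)\,dt\le K$. Apply Lemma 4.2 with $n=N$, take expectations, and integrate. ∎

## 5. Finite spectral approximation

Spectral truncation destroys the pointwise positivity used in Section 4. We replace it by showing that a suitable truncation of $\sqrt f$ has a very small negative part. In this section (2.3) holds, $\Lambda\le\alpha/4$, and all constants are absolute.

### 5.1. Moments of the retained modes

**Lemma 5.1.** *Let $\sigma=\sum_{n=1}^L\varphi_n^2$. Then $\pi(e^{\theta\sigma})<\infty$ for every $\theta$, and every probability measure $\nu$ satisfies*
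$$\nu(\sigma)\le CL\bigl(1+e^\delta H(\nu)\bigr).$$

*Proof.* We may assume $L\ge1$. Since $\mathsf T_s\varphi_n=e^{-s\lambda_n}\varphi_n$, (3.2) gives
$$\|\varphi_n\|_q\le(q-1)^{1/4}e^{\delta(1/2-1/q)},\qquad n\le L,\quad q\ge2.$$
By Minkowski's inequality, $\pi(\sigma^j)\le L(Le^\delta)^{j-1}(2j)^{j/2}$ for integers $j\ge1$. The exponential series therefore converges for every $\theta$. For $\theta=(CLe^\delta)^{-1}$ with $C$ large, it gives $\pi(e^{\theta\sigma})\le1+2\theta L$. Apply (3.1) to $\theta\sigma$. ∎

### 5.2. A tight inequality without the gap

**Proposition 5.2.** *Let $\nu=f\pi$ have finite Fisher information, and put $m^2=\sum_{0<\lambda_n\le\Lambda}\nu(\varphi_n)^2$. Then*
$$H(\nu)\le C(1+\delta)\Bigl[\frac{1+\delta}\Lambda I(\nu)+m^2\Bigr].$$

*Proof.* Write $g=\sqrt f$ and $\mathsf h=\mathsf h(f)$, so that $\mathsf h^2=2-2\pi(g)$. Let $g_\Lambda$ be the spectral projection of $g$ onto $[0,\Lambda]$. For a time $s\ge1/\Lambda$ to be chosen, put $w=\mathsf T_sg_\Lambda$. Spectral expansion gives
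$$\pi(w)=\pi(g),\qquad \nu(w)\le\pi(g)+m\mathsf h,\qquad \langle g,w\rangle\ge1-s\,\mathcal E(g).$$
The last inequality uses $e^{-s\lambda}\ge1-s\lambda$ on the retained modes and $0\ge1-s\lambda$ on the others. Expanding the square, we find
$$\int(g-1)^2w\,d\pi\le-\mathsf h^2+m\mathsf h+2s\,\mathcal E(g).$$
With $w_-=\max(-w,0)$, it follows that
$$\mathsf h^2\le m\mathsf h+2s\,\mathcal E(g)+\int(g-1)^2w_-\,d\pi. \tag{5.1}$$

We next bound all moments of $w_-$. Fix $q\ge2$ and put $s_q=\log(q-1)/(2\alpha)$. If $s_q\le s$, then $\mathsf T_sg\ge0$ gives $w_-\le|\mathsf T_s(g-g_\Lambda)|$. By (3.2),
$$\|w_-\|_q\le e^{\delta/2}\|\mathsf T_{s-s_q}(g-g_\Lambda)\|_2\le e^{\delta/2+(s_q-s)\Lambda}.$$
If $s_q>s$, then $w_-\le|w|$ gives the same bound:
$$\|w_-\|_q\le e^{\delta/2}\|e^{(s_q-s)\mathsf A}g_\Lambda\|_2\le e^{\delta/2+(s_q-s)\Lambda}.$$
Thus $\|w_-\|_q\le\vartheta q^{1/8}$ for every $q\ge2$, where $\vartheta=e^{\delta/2-s\Lambda}$. Summing the exponential series gives $\pi(e^{w_-/(C_1\vartheta)})\le e$ for an absolute $C_1$. Apply (3.1) and (2.3) to $g-1$:
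$$\int(g-1)^2w_-\,d\pi\le C_1\vartheta\Bigl[\frac2\alpha\mathcal E(g)+(1+\delta)\mathsf h^2\Bigr].$$

Choose $s=C_2(1+\delta)/\Lambda$, with $C_2$ so large that $C_1\vartheta(1+\delta)\le1/4$. Since $m\mathsf h\le m^2+\mathsf h^2/4$, inequality (5.1) gives
$$\mathsf h^2\le2m^2+(4s+1/\alpha)\,\mathcal E(g).$$
Substitute this into (3.3). ∎

### 5.3. Proof of the finite-mode results

*Proof of Theorem 2.2.* We treat (2.4), which includes exact modes. Put $\xi=(\sqrt{b_n}\psi_n)_{n\le L}$, so that $k(x,y)=\xi(x)\cdot\xi(y)$. Each $\psi_n$ is centered, because it is the integrable divergence of an integrable field. Pinsker's inequality gives
$$\sum_{n\le L}\nu(\psi_n-\varphi_n)^2\le2\eta^2H(\nu).$$
Hence $m^2\le2(1+\Lambda)^r|\nu(\xi)|^2+4\eta^2H(\nu)$. By (2.4), the last term can be absorbed in Proposition 5.2. We obtain
$$H(\nu)\le C_3\bigl[\varepsilon\tau I(\nu)+a|\nu(\xi)|^2\bigr]. \tag{5.2}$$

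Let $u=u(P)$ and $v=\mathbb E_P|\xi(X_1)|^2$, so that $|u|\le v$. Lemma 3.1 and Jensen's inequality give
$$\mathbb E|\nu_j(\xi)|^2\le\mathbb E\Bigl|\frac1n\sum_{i\ge j}\xi(X_i)\Bigr|^2\le u+\frac{2v}n,\qquad n=N-j+1.$$
In particular $Nu+2v\ge0$, so $aNu\le\tau(Nu+2v)$. Summing (5.2) yields
$$H(P)\le C_3\tau\,\mathcal D(P)+2C_3v\bigl[\tau+a(1+\log N)\bigr].$$
Since $|\xi|^2\le2\sigma+2\eta^2$, Lemma 5.1 and (2.2) give $v\le CL(1+e^\delta H(P)/N)$. Therefore
$$H(P)\le C_3\tau\,\mathcal D(P)+C_4M+\frac{C_4e^\delta M}N\,H(P).$$
For $N\ge2C_4e^\delta M$, this is (2.5) with $\tau_0=2C_3\tau$ and $M_0=2C_4M$. ∎

With one mode and no noise, the system is a time change of a fixed flow. This allows us to keep the self-interaction.

*Proof of Theorem 2.4(ii).* Let $Y_z$, $z\in\mathbb R$, be the flow of $-\nabla\varphi_1/\lambda_1$. Put
$$m_N(z)=\frac1N\sum_i\varphi_1(Y_z(X_i(0))),\qquad m(z)=\mathbb E\,m_N(z).$$
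Then $X_i(t)=Y_{z(t)}(X_i(0))$, where $\dot z=b_1m_N(z)$ and $z(0)=0$. The function $m_N$ is nonincreasing, so $|m_N(z(t))|$ is nonincreasing in $t$. For every $\zeta\in\mathbb R$,
$$|m_N(z(t))|\le|m_N(\zeta)|+|\zeta|/(b_1t). \tag{5.3}$$
To see this, suppose that $m_N(0)\ge0$; the other case is symmetric. Then $0\le b_1t\,m_N(z(t))\le z(t)$. This proves (5.3) if $z(t)\le\zeta$, and monotonicity of $m_N$ proves it otherwise.

The field generating $Y_z$ has weighted divergence $\varphi_1$. Hence $\nu_z=(Y_z)_\#\rho_0$ satisfies $H(\nu_z)=K-\int_0^zm$. Choose $\zeta$ to minimize $H(\nu_\zeta)+\zeta^2/(2b_1t)$. Then
$$m(\zeta)=\zeta/(b_1t),\qquad H(\nu_\zeta)\le K,\qquad \zeta^2\le2b_1tK.$$
The point $\zeta$ is deterministic, so independence and Lemma 5.1 give $\operatorname{Var}m_N(\zeta)\le C(1+e^\delta K)/N$. Take expectations in (5.3) and use $b_1\ge(1+\Lambda)^{-r}$. ∎

## 6. Gaussian mixtures

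### 6.1. Constants independent of separation

*Proof of Corollary 2.3.* Each $\gamma_j$ satisfies the log-Sobolev and Poincaré inequalities with constant one. If $\|g\|_2=1$ and $c_j=\gamma_j(g^2)$, then $c_j\le1/w_*$, and
$$\operatorname{Ent}(g^2)=\sum_jw_j\operatorname{Ent}_{\gamma_j}(g^2)+\sum_jw_jc_j\log c_j\le2\mathcal E(g)+\log(1/w_*).$$
Thus (2.3) holds with $\alpha=1$ and $\delta=\log(1/w_*)$.

The field $\nabla V$ grows at most linearly. The form domain embeds compactly in every $L^2(\gamma_j)$, hence in $L^2(\pi)$, so the spectrum is discrete. If $\gamma_j(g)=0$ for all $j$, then $\mathcal E(g)\ge\|g\|_2^2$. The min–max principle gives $\lambda_J\ge1$, as in [8], so $L\le J-1$. Finally, $d\gamma_1/d\pi\le1/w_*$. Apply Theorem 2.2 and (2.2). ∎

### 6.2. The two lower bounds

*Proof of Proposition 2.5.* All limits below are as $D\to\infty$. Write $\lambda=\lambda_1$ and $\varphi=\varphi_1$. The centered test function $\max(-1,\min(x,1))$ has energy $\pi([-1,1])\le e^{-(D-1)^2/2}$. Since $\lambda_2\ge1$, for large $D$ and a suitable sign of $\varphi$ we have
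$$L=1,\qquad \lambda\le2e^{-(D-1)^2/2},\qquad \|\varphi-\operatorname{sgn}\|_2\to0.$$
In particular, under $\Pi$ the variables $\varphi(x_i)$ converge in law to independent uniform signs. Put $S=\sum_i\varphi(x_i)$.

In both cases the system is a reversible elliptic diffusion with a smooth positive invariant probability $Q$, displayed below. Thus $P_t\to Q$ as $t\to\infty$. By lower semicontinuity of entropy, it suffices to prove the lower bounds for $Q$.

*(i)* Here
$$Q=\mathcal Z^{-1}\exp\Bigl(-\theta S^2+\theta\sum_i\varphi(x_i)^2\Bigr)\Pi,\qquad \theta=\frac{b_1}{2\varepsilon(N-1)\lambda},$$
and $\mathcal Z<\infty$ by Lemma 5.1. Fix $0<\kappa<1/(N+2)$. We claim that, for large $D$,
$$\pi(e^{\theta\varphi^2})\le e^{\theta(1+\kappa)}. \tag{6.1}$$

The moment bounds in Lemma 5.1 and interpolation give $\|\varphi\|_p\to1$ for each fixed $p$. Applying (3.2) with $p$ fixed and large, we obtain
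$$\|\varphi\|_{2j}^2\le(1+\kappa/3)(2j)^\lambda,\qquad j\ge1.$$
In the exponential series, the terms with $j\le\lambda^{-4}$ sum to at most $e^{\theta(1+\kappa/2)}$, because $(2\lambda^{-4})^\lambda\to1$. For $j>\lambda^{-4}$, both $\theta$ and $(2j)^\lambda$ are at most $Cj^{1/4}$. The $j$th term is then at most $(Cj^{-1/2})^j$, and these terms sum to $o(1)$. This proves (6.1).

The event $\{S^2\le\kappa,\ \sum_i\varphi(x_i)^2\ge N-\kappa\}$ has $\Pi$-probability tending to $p_N=2^{-N}\binom N{N/2}$. Hence $\mathcal Z\ge\frac12p_Ne^{\theta(N-2\kappa)}$, and (6.1) gives
$$Q(|S|\ge1)\le2p_N^{-1}e^{-\theta(1-(N+2)\kappa)}\to0.$$
Meanwhile $\Pi(|S|<1)\to p_N\le N^{-1/2}$. The data-processing inequality gives $\liminf H(Q)\ge\frac12\log N$.

*(ii)* Now $Q\propto e^{-\theta S^2}\Pi$, with $\theta=b_1/(2\varepsilon N\lambda)$. For large $D$, there is an interval $U\subset[-D-1,D+1]$ on which $|\varphi|\le1/8$ and across which $\varphi$ changes by $1/4$. The Lebesgue density of $\pi$ on $U$ is at least $ce^{-D^2/2}$. Therefore
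$$\tfrac1{16}\le|U|\int_U(\varphi')^2dx\le C|U|\lambda e^{D^2/2},$$
so $\pi(U)\ge ce^{-D^2}$. Place one particle in $U$ and balance the signs of the other $N-1$. This gives $\Pi(|S|\le1/4)\ge c_Ne^{-D^2}$. Since $\theta/D^2\to\infty$,
$$Q(|S|>1/2)\le c_N^{-1}e^{D^2-3\theta/16}\to0.$$

If $|S|\le1/2$ and $N$ is odd, some particle belongs to
$$B=\{x:|\varphi(x)-\operatorname{sgn}x|\ge1/(2N)\}.$$
By exchangeability, the first marginal of $Q$ gives $B$ mass at least $(1-o(1))/N$. But $\pi(B)\to0$, so the entropy of that marginal diverges. ∎

## 7. Scope and further directions

The results concern continuous time and take the target-adapted vector fields as given. Those fields can be very large at a bottleneck. Computing them and integrating the resulting stiff equations are separate costs that we do not estimate.

Two dynamical questions remain. Proposition 2.5(ii) excludes a gap-free entropy bound with self-interaction, but its mechanism need only affect one particle. It does not exclude a gap-free last-iterate bound in a weak metric, with or without noise. We also compare particles with the target rather than with the population flow. Gap-free propagation of chaos during the initial transient remains open.

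## Appendix A. The entropy identity

*Proof of Proposition 2.6.* Let $\mathbf b$ be the interaction drift on $\mathsf X^N$. Since the self-interaction is absent,
$$\operatorname{div}_\Pi\mathbf b=\frac1{N-1}\sum_{i\ne j}k(x_i,x_j).$$
Its expectation under an exchangeable law is $Nu$. For $\varepsilon=0$ and compact $\mathsf X$, the proposition is the change-of-variables formula.

For $\varepsilon>0$, write $\Delta_\Pi=\operatorname{div}_\Pi\nabla$. At positive times the density is a positive classical solution of the Fokker–Planck equation, and
$$\partial_t(F\log F)+\operatorname{div}_\Pi(\mathbf b\,F\log F)-\varepsilon\Delta_\Pi(F\log F)=-F\operatorname{div}_\Pi\mathbf b-\varepsilon\frac{|\nabla F|^2}F. \tag{A.1}$$
On a compact manifold, integration completes the proof.

On $\mathbb R^d$, we must exclude explosion and boundary terms. The constants in this step may depend on all the data. Both $\mathbf b$ and its divergence belong to $L^2(\Pi)$, and
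$$\operatorname{div}_\Pi\mathbf b\ge-W,\qquad W=\sum_i|\xi(x_i)|^2.$$
By Lemma 5.1, $W$ has all exponential moments. Inequality (2.3) tensorizes with constants $(\alpha,N\delta)$. Applying (3.1) to $2W/(\alpha\varepsilon)$ therefore gives
$$\int Wg^2d\Pi\le\varepsilon\int|\nabla g|^2d\Pi+C\int g^2d\Pi.$$
The density $\widetilde F$ of the process killed on leaving a ball consequently satisfies
$$\frac d{dt}\int\widetilde F^4d\Pi\le3\int W\widetilde F^4d\Pi-3\varepsilon\int|\nabla(\widetilde F^2)|^2d\Pi\le3C\int\widetilde F^4d\Pi.$$
As the ball increases, monotone convergence bounds the density of the process killed at explosion in $L^4(\Pi)$, locally uniformly in time. The total drift lies in $L^2(\Pi)$. Its absolute value thus has finite expected integral on bounded time intervals, and explosion does not occur.

The $L^4$ bound also places $F\log F$ in $L^2(\Pi)$ and makes the entropy continuous at time zero. Test (A.1) against increasing cutoffs $\chi_R$ with $|\nabla\chi_R|+|\Delta\chi_R|\le C/R$. The cutoff errors vanish as $R\to\infty$, because $\mathbf b$ and $\nabla V$ are square integrable. The Fisher term converges monotonically. This proves the integrated identity. ∎
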